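\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newcommand{\Pro}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\AP}{AP}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{Randomization Does Not Improve the Grid Rate for Extremal Copula Integrals of H\"older Functions in Dimension Three and Higher}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Preischl showed that the smallest integral of a continuous function $f$ with respect to a $d$-dimensional copula can be approximated by a relaxed assignment problem on a grid. If $f$ lies in the unit ball of the H\"older space of order $s$, its values on a grid of $N$ points determine this minimum up to an error of order $N^{-s/d}$. We prove that for every fixed $d\geq3$ and $s>0$, no algorithm using $N$ values of $f$ has a worst case error of smaller order, even if it is adaptive and randomized. No logarithmic factor is lost. In particular, the midpoint version of the assignment method has optimal order for $d\geq3$ and $s\leq2$. As an application, we consider the relaxed assignment problem in fixed dimension $d\geq3$ with $n^d$ costs in $[0,1]$. Estimating its normalized value to within $n^{-\sigma}$, for any fixed $\sigma>0$, requires reading a constant fraction of the costs in the worst case.
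\end{abstract}

\section{Introduction}
A \textit{copula} is the joint distribution of random variables that are each uniform on $[0,1]$. When the marginal laws of several risks are known and their dependence is not, the sharp bounds for an expected payoff are extremal integrals with respect to copulas. Since the sign of the payoff can be changed, it is enough to study
\[
V(f):=\min_{C}\int_{[0,1]^d}f\,dC,
\]
where $C$ runs through all $d$-dimensional copulas.

For supermodular $f$, this value is commonly approximated by the rearrangement algorithm of Puccetti and R\"uschendorf \cite{PR}. For general continuous $f$ and $d=2$, Hofer and Iac\`o \cite{HI} discretized the integrand and solved an assignment problem. Preischl \cite{Pre} extended this to all dimensions by passing to the linear relaxation of the axial assignment problem. His method inspects all $n^d$ cells of a grid, and he points to this cost as its practical limitation. As the output is a single number, one may hope that a random or adaptively chosen part of the grid would do.

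There is some ground for this hope. For integrands of smoothness $s$, randomization improves the error of ordinary integration from $N^{-s/d}$ to $N^{-s/d-1/2}$, where $N$ is the number of function values (Bakhvalov \cite{Bak}). It also helps if just one marginal is prescribed. The minimum is then $\int_0^1\min_{x_2,\dots,x_d}f\,dx_1$, and for Lipschitz $f$, stratified sampling of $x_1$ reduces the cost of accuracy $\varepsilon$ from order $\varepsilon^{-d}$ to order $\varepsilon^{-d+1/3}$. In global minimization randomization is useless, because one hidden bump changes the answer (see \cite{Nov}), but this argument fails for $V$. A copula gives mass at most $h$ to a cube of side $h$. Hence about $1/h$ bumps of width $h$ and height $h^s$ are needed to change $V$ by $h^s$, and random search meets one of them after about $h^{-(d-1)}$ evaluations.

The closest earlier results concern discrete problems with $n$ points per marginal and bounded costs. Augustino et al.\ \cite[Theorem 7.4]{Aug} show that estimating the optimal value to within $\varepsilon$ takes $\Omega(n^d/(1+\varepsilon n))$ randomized queries. For fixed $\varepsilon$ this is a factor $n$ below the size of the grid. Their bound $\Omega(n^d/\log^2n)$ applies to the harder task of producing a coupling. For $d=2$, Azarmehr, Behnezhad, Roghani and Rubinstein \cite{ABRR} prove that for every $\delta>0$ some fixed accuracy requires $\Omega(n^{2-\delta})$ queries. The loss in their exponent is necessary, since every fixed accuracy $\varepsilon$ can be reached with $n^{2-\Omega_\varepsilon(1)}$ queries \cite{BR,BKS}.

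In this paper we show that for $d\geq3$ the continuous problem allows no saving beyond a constant factor. For every H\"older smoothness $s>0$, the optimal worst case error of randomized algorithms is of exact order $N^{-s/d}$. The hard integrands contain a linear program, laid out on many length scales, that decodes a secret sharing scheme. The construction needs three axes, and we make no claim for $d=2$.

\section{Mathematical Foundations}
We identify a $d$-copula with its $d$-fold stochastic measure, that is, with a probability measure on $[0,1]^d$ whose one-dimensional marginals are uniform. The set of these measures is weakly compact, so the minimum defining $V(f)$ is attained for continuous $f$. Clearly
\begin{equation}\label{stable}
|V(f)-V(g)|\leq\|f-g\|_\infty.
\end{equation}

\begin{definition}\textbf{(H\"older class)}
Let $s>0$ and $s_0:=\lceil s\rceil-1$. The class $\mathcal F^d_s$ consists of all $f:[0,1]^d\to\R$ whose partial derivatives of orders $0,\dots,s_0$ are continuous and bounded in absolute value by $1$, and whose derivatives of order $s_0$ are H\"older continuous with exponent $s-s_0$ and constant $1$.
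\end{definition}

\begin{definition}\textbf{(Randomized algorithm)}
A deterministic algorithm with $N$ evaluations asks for at most $N$ values of $f$ and then returns a real number. Each point may depend on the earlier answers. A randomized algorithm $\mathcal A$ is a random choice of such an algorithm, made independently of $f$, for which every output $\mathcal A(f)$ is a random variable. We write
\[
e_N(d,s):=\inf_{\mathcal A}\sup_{f\in\mathcal F^d_s}\E|\mathcal A(f)-V(f)|.
\]
\end{definition}
Only evaluations are counted, and all other computations are free.

We will need penalty functions that vanish on a prescribed set.

\begin{lemma}\label{wall}
There is $c_0=c_0(d,s)>0$ such that for every nonempty closed $Z\subset[0,1]^d$ some $F\in\frac12\mathcal F^d_s$ vanishes on $Z$ and satisfies $F(x)\geq c_0\dist(x,Z)^s$ for all $x$.
\end{lemma}
\begin{proof}
Stein's regularized distance \cite[Chapter VI, Theorem 2]{Ste} is a smooth function $\varrho$ on $\R^d\setminus Z$ that is comparable to $\dist(\cdot,Z)$ and satisfies $|\partial^\alpha\varrho|\leq A_\alpha\dist(\cdot,Z)^{1-|\alpha|}$. All constants are independent of $Z$. Thus $g:=\varrho^s$ satisfies $|\partial^\alpha g|\leq A\dist(\cdot,Z)^{s-|\alpha|}$ for $|\alpha|\leq s_0+1$. Extended by zero, $g$ is $s_0$ times continuously differentiable, with derivatives vanishing on $Z$. The H\"older condition for two points $x,x'$ follows from the mean value theorem if $|x-x'|\leq\dist(x,Z)/2$, and from the pointwise bounds at $x$ and $x'$ otherwise. Take for $F$ a small multiple of $g$.
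\end{proof}

Finally we recall the grid method.

\begin{definition}\textbf{(Relaxed assignment problem)}
For an array $a=(a_i)$ indexed by $i\in\{1,\dots,n\}^d$, let
\[
\AP(a):=\min\Big\{\frac1n\sum_ia_ix_i\ :\ x\geq0,\ \sum_{i:\,i_k=l}x_i=1\text{ for all }k\leq d,\ l\leq n\Big\}.
\]
\end{definition}

\begin{theorem}[Theorems 3.1 and 3.2 in \cite{Pre}]
Divide $[0,1]^d$ into $n^d$ congruent cubes. If $f$ has the constant value $a_i$ on the $i$th cube, then $V(f)=\AP(a)$. If $f$ is continuous and $a^{(n)}$ is the array of its minima, or of its maxima, on the closed cubes, then $\AP(a^{(n)})\to V(f)$ as $n\to\infty$.
\end{theorem}

\section{Main Results}
\begin{theorem}\label{main}
Let $d\geq3$ and $s>0$. There is $c=c(d,s)>0$ such that for every $N\geq1$ and every randomized algorithm $\mathcal A$ with $N$ evaluations, some $f\in\mathcal F^d_s$ satisfies
\begin{equation}\label{lower}
\Pro\left(|\mathcal A(f)-V(f)|\geq cN^{-s/d}\right)\geq\frac25.
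\end{equation}
Moreover, $e_N(d,s)\asymp N^{-s/d}$, with constants depending only on $d$ and $s$, and this order is attained by a deterministic algorithm that evaluates $f$ on a regular grid.
\end{theorem}

The upper bound is classical approximation theory, so the work lies in \eqref{lower}. We encode one bit in a random word of length $m$ in such a way that a small constant fraction of the symbols reveals nothing about it. Each symbol becomes a bump of width $h\asymp1/m$, hidden in one of about $m^{d-1}$ places. Learning the bit therefore takes about $m^d$ evaluations.

The difficulty is to make $V(f)$ move by order $h^s$ when the bit changes. The minimization over copulas has to decode the word, so the decoder must be a linear program. It must also fit on axes that have room for only $O(m)$ intervals of length $h$. Proposition \ref{code} provides such a program, and Lemma \ref{gap} turns it into an integrand.

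Several ingredients are borrowed. Words whose small parts carry no information were used for linear query lower bounds in \cite{BHR}. We use polynomial secret sharing \cite{Sha}, a regrouping of symbols in the spirit of Alon, Edmonds and Luby \cite{AEL}, a recursion over shrinking levels as in Spielman's codes \cite{Spi}, and local consistency equations as in linear programming decoding \cite{FWK}. The rings of boxes used later are adapted from the NP-completeness proof for three-dimensional matching \cite{GJ}. That three-way transportation problems can express arbitrary linear programs is due to De Loera and Onn \cite{DO}. Here we need in addition linear size and stability under violated constraints.

We first fix the parameters. For $j\geq4$ put
\[
q_j:=2^{\lceil2\log_2j\rceil},\qquad r_j:=2\log_2q_j,\qquad b_j:=q_j^{r_j},\qquad R_j:=b_j^{10}.
\]
These sequences are nondecreasing, $j^2\leq q_j<2j^2$, $q_{j+1}\leq q_j^2$, and $\log R_j=O(\log^2j)$. Fix an absolute constant $J\geq4$ such that
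\begin{equation}\label{J}
\sum_{j\geq J}\frac{(r_j+1)^2}{q_j}\leq\frac18\qquad\text{and}\qquad 2q_jb_j^2\leq2^{j/2}\quad\text{for all }j\geq J.
\end{equation}
Let $\Sigma$ be the field with $q_J$ elements and let $\gamma:=2^{-J}/q_J$.

For a large power of two $m$, put $m_j:=m/(q_Jq_{J+1}\cdots q_j)$, and let $L$ be the least index with $m_L\leq2^L$. For large $m$ we have $L>J$, and therefore $m_L>2^{L-1}/q_L\geq b_L$. Since $m_j$ and $b_j$ are powers of two, $m_j$ is an integer multiple of $b_j$ for $J\leq j\leq L$.

All equations below have the form $\sum_{v\in E}z_v=1$, and we denote such an equation by its set $E$ of variables. For a system divided into classes $\mathcal E_J,\dots,\mathcal E_L$ we write
\[
\Res_j(z):=\sum_{E\in\mathcal E_j}\Big|\sum_{v\in E}z_v-1\Big|.
\]

\begin{proposition}\label{code}
For every sufficiently large power of two $m$ there are probability distributions $P_0,P_1$ on $\Sigma^m$ and a system $\mathcal E_J,\dots,\mathcal E_L$, with distinguished output variables $z_{i,a}$ for $i\leq m$ and $a\in\Sigma$, such that the following holds.
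\begin{enumerate}[(a)]
\item The distributions $P_0$ and $P_1$ have the same marginal on every set of fewer than $\gamma m$ coordinates.
\item For every $y\in\supp P_0$, the system has a $0$--$1$ solution in which $z_{i,a}=1$ exactly when $a=y_i$.
\item For every $y\in\supp P_1$ and every nonnegative vector $z$,
\[
\frac1m\sum_{i=1}^mz_{i,y_i}\leq\frac18+\sum_{j=J}^L\frac{R_j}{m_j}\Res_j(z).
\]
\item We have $\sum_{E\in\mathcal E_j}|E|\leq R_jm_j$. Each variable occurs in one class or in two consecutive classes, and in at most $R_j$ equations of $\mathcal E_j$. Each output variable occurs in exactly one equation. This equation lies in $\mathcal E_J$ and contains no other output variable.
\end{enumerate}
\end{proposition}

\begin{proof}
\textit{The encoding.} Given a bit $\beta$, we start with the word consisting of $m_L$ copies of $\beta$ and apply the stages $j=L,L-1,\dots,J$. Stage $j$ turns a word of length $m_j$ into a word of length $q_jm_j$ over $\F_{q_j}$. The law of the final word is $P_\beta$.

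Within stage $j$ we write $q,r,b$ for $q_j,r_j,b_j$. The input alphabet has at most $q^2$ elements, and we regard it as a subset of $\F_q^2$. The positions of the input are partitioned into \textit{blocks} of size $b$. The partition is deterministic and will be chosen below. We identify the positions of each block with $\F_q^r$ and perform $r+1$ steps.

Before step $l\in\{1,\dots,r\}$ the symbols lie in $\F_q^{l+1}$. For every line of a block parallel to the $l$th coordinate axis, we draw a fresh uniformly random polynomial
\[
K(X)=\kappa_0+\kappa_1X+\dots+\kappa_{l+1}X^{l+1}
\]
over $\F_q$, called a \textit{key}. The symbol $x$ at the point of this line with $l$th coordinate $t$ is replaced by
\begin{equation}\label{mask}
\big(x+(\kappa_1,\dots,\kappa_{l+1}),\,K(t)\big)\in\F_q^{l+2}.
\end{equation}
In step $r+1$, each symbol in $\F_q^{r+2}$ is read as the coefficient vector of a polynomial $K$ of degree at most $r+1$. It is replaced by the $q$ symbols $K(t)$, $t\in\F_q$. Thus each block has $qb$ outputs.

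\medskip
\textit{Proof of (a).} We first show that
\begin{equation}\label{block}
\begin{gathered}
\text{the joint law of fewer than $q^2$ outputs of a block}\\
\text{does not depend on the input of that block.}
\end{gathered}
\end{equation}
Let $D_r\subset\F_q^r$ be the set of positions from which these outputs arise in step $r+1$, so that $|D_r|<q^2=2^r$. For $l=r,\dots,1$, let $D_{l-1}$ consist of the points of $D_l$ that share their line in direction $l$ with another point of $D_l$.

For fixed $x$ and $t$, the symbol \eqref{mask} is a bijective function of the key. A point of $D_l$ that is alone on its line therefore receives a uniform symbol, independent of the previous word and of all other keys. Hence the symbols on $D_l$ after step $l$ can be simulated from the symbols on $D_{l-1}$ before that step. If $D_0$ were nonempty, then by induction $D_l$ would contain $2^l$ points with distinct projections to the first $l$ coordinates. This is impossible for $l=r$. So $D_0$ is empty, and \eqref{block} follows.

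Put $T_j:=2^{-j}m_j$. We choose the partitions so that, for every $j$,
\begin{equation}\label{private}
\begin{gathered}
\text{the joint law of fewer than $T_j$ input blocks of stage $j$}\\
\text{does not depend on $\beta$.}
\end{gathered}
\end{equation}
For $j=L$ any partition will do, since $T_L\leq1$. Suppose that \eqref{private} holds for some $j>J$. Permute the $m_{j-1}$ outputs of stage $j$ uniformly at random and cut them into consecutive new blocks of size $b_{j-1}$. Let $T:=\lceil T_j\rceil$ and note that $T_{j-1}=2qT_j\leq2qT$.

Fix a family $\mathcal T$ of $T$ old blocks and a family $\mathcal S$ of fewer than $T_{j-1}$ new blocks. The family $\mathcal S$ covers at most a fraction $2^{1-j}b$ of the positions. By \eqref{J}, the probability that at least $q^2T$ outputs of $\mathcal T$ land in $\mathcal S$ is at most
\[
\binom{qbT}{q^2T}(2^{1-j}b)^{q^2T}\leq(2^{1-j}b^2)^{q^2T}\leq2^{-jq^2T/2}.
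\]
There are at most $(em_j/T)^T\leq2^{2jT}$ choices of $\mathcal T$, and at most $(em_{j-1}/T_{j-1})^{T_{j-1}}\leq2^{4jqT}$ choices of $\mathcal S$. Since $q\geq16$, we have $2+4q<q^2/2$. Some permutation therefore avoids all these events, and we fix it.

Now, for any $\mathcal S$, at most $T-1<T_j$ old blocks send $q^2$ or more outputs to $\mathcal S$. Different blocks use independent keys. By \eqref{block}, the conditional law of the symbols in $\mathcal S$, given the input of stage $j$, depends only on the inputs of these exceptional blocks. This proves \eqref{private} for $j-1$. Finally, fewer than $\gamma m=T_J$ symbols of the last word come from fewer than $T_J$ blocks of stage $J$, which gives (a).

\medskip
\textit{The equations.} By a \textit{register} we mean one of the random variables of the encoding: an initial symbol, a key, or a new symbol created in some step. The alphabet of a register $\xi$ is denoted by $\mathcal X_\xi$, and it is $\{0,1\}$ for initial symbols. All alphabets occurring in stage $j$ have at most $q^{r+2}\leq W:=b^2$ elements.

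A new symbol $\xi$ has a \textit{parent} $\xi'$, the symbol it replaces, and a key $\xi''$. It is a function $g_\xi(\xi',\xi'')$ of these two. In steps $1,\dots,r$ this function is \eqref{mask}. In step $r+1$ we put $\xi'':=\xi'$ and $g_\xi(x,K):=K(t)$.

We introduce a variable $p_\xi(a)$ for each register $\xi$ and each $a\in\mathcal X_\xi$. For each new symbol $\xi$ we also introduce variables $u_\xi(x,K)$, indexed by $\mathcal X_{\xi'}\times\mathcal X_{\xi''}$. A set as an argument stands for the sum over that set. Let $\pi_1,\pi_2$ be the two coordinate projections. The equations of a new symbol $\xi$ are
\begin{equation}\label{local}
u_\xi(\mathcal X_{\xi'}\times\mathcal X_{\xi''})=1,\qquad p_\eta(a)+u_\xi(\{\pi\neq a\})=1,
\end{equation}
where $(\eta,\pi)$ runs through the three pairs $(\xi',\pi_1)$, $(\xi'',\pi_2)$, $(\xi,g_\xi)$, and $a$ runs through $\mathcal X_\eta$. They belong to $\mathcal E_j$ if $\xi$ is created in stage $j$. The equations of an initial symbol are $p_\xi(0)=1$ and $p_\xi(0)+p_\xi(1)=1$, and they belong to $\mathcal E_L$. The output variable $z_{i,a}$ is $p_\xi(a)$ for the $i$th symbol $\xi$ of the final word.

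\medskip
\textit{Proof of (b) and (d).} In any run of the encoding with $\beta=0$, the indicators of the values taken by the registers and by the pairs $(\xi',\xi'')$ solve all equations. This gives (b).

Stage $j$ creates $(r+q)m_j\leq bm_j$ symbols. Each has at most $3W+1$ equations with at most $W^2+1$ variables. Including the initial symbols, we get $\sum_{E\in\mathcal E_j}|E|\leq(8b^7+3)m_j\leq R_jm_j$. Within $\mathcal E_j$, a variable $u_\xi(x,K)$ occurs at most $3W+1$ times, and a variable $p_\xi(a)$ at most $2q+2$ times. The remaining claims of (d) are immediate from \eqref{local}.

\medskip
\textit{Proof of (c).} Fix a run with $\beta=1$ that produces $y$, and write $\xi_*$ for the value of the register $\xi$ in this run. Let nonnegative values of all variables be given. The \textit{agreement} of a word of the encoding is the average of $p_\xi(\xi_*)$ over its symbols. We have to bound the agreement of the final word.

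Let $\Delta_\xi$ be the sum of the absolute residuals of the equations of $\xi$. An initial symbol has $p_\xi(\xi_*)=p_\xi(1)\leq\Delta_\xi$. For a new symbol, we subtract the first equation in \eqref{local} from the others. For each of the three pairs $(\eta,\pi)$ and every $U\subset\mathcal X_\eta$, this gives
\begin{equation}\label{marg}
|p_\eta(U)-u_\xi(\pi^{-1}U)|\leq W\Delta_\xi,\qquad p_\eta(\mathcal X_\eta)\leq1+2W\Delta_\xi.
\end{equation}

Let $t$ be the field element used in creating $\xi$, let $K_*:=\xi''_*$, and put
\[
U_\xi:=\{K\in\mathcal X_{\xi''}:K\neq K_*,\ K(t)=K_*(t)\}.
\]
If $g_\xi(x,K)=\xi_*$, then $K\in U_\xi$ or $K=K_*$. In steps $1,\dots,r$ the second case forces $x=\xi'_*$. In step $r+1$ it means $K=\xi'_*$, because the key is the parent. In both situations, three applications of \eqref{marg} yield
\begin{equation}\label{step}
p_\xi(\xi_*)\leq p_{\xi'}(\xi'_*)+p_{\xi''}(U_\xi)+3W\Delta_\xi.
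\end{equation}

Each key serves $q$ new symbols, one for each $t$. Two distinct polynomials of degree at most $r+1$ agree in at most $r+1$ points. So each $K$ lies in at most $r+1$ of the corresponding $q$ sets $U_\xi$. By \eqref{marg}, the average of $p_{\xi''}(U_\xi)$ over these $q$ symbols is at most $(r+1)/q$ plus $2W$ times the average of their $\Delta_\xi$.

In any one step, all old symbols are parents of equally many new ones, and the new word has length at least $m_j$. Averaging \eqref{step}, we see that the step increases the agreement by at most
\[
\frac{r+1}{q}+\frac{5W}{m_j}\sum_{\xi\text{ created in this step}}\Delta_\xi.
\]
We sum over all steps and add the agreement of the initial word. Since $5W\leq R_j$, the first condition in \eqref{J} gives (c).
\end{proof}

Next we lay out this system in the unit cube. Classes with few equations have a large weight in (c), so their equations receive long intervals, on which a smooth function can impose a large penalty. Fix a negative power of two $\omega$, depending only on $d$, with
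\[
\omega\sum_{j\geq J}2^{-j}R_j\leq\frac12\qquad\text{and}\qquad\omega\leq\frac1{800d},
\]
and put
\[
w_j:=\frac{\omega2^{-j}}{m_j},\qquad h:=w_J,\qquad\nu:=mh=\omega2^{-J}q_J\leq\omega.
\]
Note that $\nu$ does not depend on $m$, and that $w_j/w_{j-1}=q_j/2$ is an integer.

Each equation $E\in\mathcal E_j$ receives an interval $I_E$ of length $w_E:=w_j$ on the first axis. We write $I_{i,a}$ for the interval of the equation containing $z_{i,a}$. It has length $h$. For each variable $v$ that is not an output variable, put
\[
w_v:=\min_{E\ni v}w_E,\qquad\lambda_v:=\sum_{E\ni v}\frac{w_E}{w_v}.
\]
This variable receives intervals $H_{v,1},\dots,H_{v,\lambda_v}$ of length $w_v$ on the second axis, and the same intervals on the third axis.

By (d), the total length used on each of the three axes is at most $\sum_jR_jm_jw_j\leq\frac12$. We place the intervals side by side, starting at $0$. The remaining interval is called $G$ on the first axis and $B$ on the second and third axes. In particular $B\supset[\frac12,1]$. We now select the following closed \textit{boxes}, omitting the factor $[0,1]^{d-3}$ from the notation.
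\begin{itemize}
\item Each non-output variable $v$ has a ring of $\lambda_v$ \textit{positive} boxes $I_{E(l)}\times H_{v,l}\times H_{v,l}$ and $\lambda_v$ \textit{negative} boxes $G\times H_{v,l+1}\times H_{v,l}$, with $l$ taken modulo $\lambda_v$. The list $E(1),\dots,E(\lambda_v)$ contains each equation $E\ni v$ exactly $w_E/w_v$ times.
\item Each output variable $z_{i,a}$ has the \textit{slab} $I_{i,a}\times B\times B$.
\item There is one further box, $G\times B\times B$.
\end{itemize}
These boxes are distinct cells of a product partition. Let $Z$ be their union, and let $F$ be the function given by Lemma \ref{wall}.

It remains to hide the word. Put $M:=1/(2h)$, which is an integer, and divide $[\frac12,1]^{d-1}$ into a family $\mathcal Q$ of $M^{d-1}$ cubes of side $h$. Fix a smooth $\phi:\R^d\to[0,1]$ with compact support in $(0,1)^d$ and $\int\phi\geq\frac23$. For $y\in\Sigma^m$ and $Q=(Q_1,\dots,Q_m)\in\mathcal Q^m$, let $\phi_i(x):=\phi((x-x^{(i)})/h)$, where $x^{(i)}$ is the lower corner of the cube $I_{i,y_i}\times Q_i$. This cube lies in the slab of $z_{i,y_i}$. Our integrands are
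\[
f_{y,Q}:=F-\theta h^s\sum_{i=1}^m\phi_i.
\]
We call $i$ \textit{isolated} if, on each of the axes $2,\dots,d$, the side of $Q_i$ differs from the side of every $Q_{i'}$ with $i'\neq i$.

\begin{lemma}\label{gap}
There is $\theta=\theta(d,s)>0$, independent of $m$, such that all $f_{y,Q}$ lie in $\mathcal F^d_s$ and the following holds.
\begin{enumerate}[(i)]
\item If $y\in\supp P_0$ and at least $3m/4$ indices are isolated, then $V(f_{y,Q})\leq-\frac12\theta\nu h^s$.
\item If $y\in\supp P_1$, then $V(f_{y,Q})\geq-\frac14\theta\nu h^s$.
\end{enumerate}
\end{lemma}

\begin{proof}
The $\phi_i$ have disjoint supports, and the derivatives of $h^s\phi_i$ of order $k\leq s_0+1$ are $O(h^{s-k})$. Hence $\theta h^s\sum_i\phi_i\in\frac12\mathcal F^d_s$ once $\theta$ is small in terms of $d$ and $s$.

\medskip
(i) Take the solution $z$ from Proposition \ref{code}(b). Give mass $w_vz_v$ to each positive box of $v$ and mass $w_v(1-z_v)$ to each negative one. Give mass $hz_{i,a}$ to the slab of $z_{i,a}$, and mass $|B|-\nu>0$ to $G\times B\times B$.

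On the second and third axes, the boxes with a given side then have a total mass equal to the length of that side. In particular the total mass is $1$. On the first axis, $I_E$ receives $w_E\sum_{v\in E}z_v=|I_E|$, and so $G$ receives $|G|$.

For isolated $i$, spread the mass $h$ of the slab of $z_{i,y_i}$ uniformly over $I_{i,y_i}\times Q_i$. On each of the axes $2,\dots,d$ the sides of these cubes are distinct, so they are filled with density exactly $1$. Delete these sides from their axes, and spread the mass of every other box uniformly over what is left of that box. All marginals are now uniform, so we have obtained a copula $C$ concentrated on $Z$. As $F=0$ on $Z$,
\[
\int f_{y,Q}\,dC\leq-\theta h^s\cdot\frac{3m}4\cdot\frac{2h}3=-\frac12\theta\nu h^s.
\]

\medskip
(ii) Let $C$ be any copula. We may assume that $\int f_{y,Q}\,dC\leq0$. Then $\int F\,dC\leq\theta h^s$, so that for all $\tau>0$
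\[
C(\{x:\dist(x,Z)>\tau\})\leq\frac\theta{c_0}\Big(\frac h\tau\Big)^s.
\]
Assign each point to a nearest box, breaking ties by a fixed order. The \textit{weight} of a box is the $C$-measure of the points assigned to it. For an interval $I$ of the partition of axis $k\in\{1,2,3\}$, let $\delta(I)$ be the absolute difference between $|I|$ and the total weight of the boxes whose $k$th side is $I$. Intervals on different axes count as different.

Since $C$ has uniform marginals, $\delta(I)$ is at most the measure of the symmetric difference of $\{x:x_k\in I\}$ and the set of points assigned to a box with $k$th side $I$. If a point of this symmetric difference is within distance $\tau$ of $Z$, then $x_k$ is within $\tau$ of an endpoint of $I$. Such points have measure at most $4\tau$. Moreover, $C$-almost every point lies in at most two of these symmetric differences per axis. So every family $\mathcal I$ of intervals satisfies
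\begin{equation}\label{defect}
\sum_{I\in\mathcal I}\delta(I)\leq4\tau|\mathcal I|+\frac{6\theta}{c_0}\Big(\frac h\tau\Big)^s\qquad\text{for all }\tau>0.
\end{equation}

We define a nonnegative vector $z$ by letting $hz_{i,a}$ be the weight of the corresponding slab, and $w_vz_v$ the weight of the first positive box of a non-output variable $v$. Let $\delta_v$ be the sum of $\delta(I)$ over the $2\lambda_v$ intervals of $v$. Each of these intervals is a side of exactly one positive and one negative box, whose weights add up to $w_v$ with error $\delta(I)$. Going around the ring, we find that every positive box of $v$ has weight within $\delta_v$ of $w_vz_v$. Adding the weights of the boxes with first side $I_E$ now gives
\[
w_E\Big|\sum_{v\in E}z_v-1\Big|\leq\delta(I_E)+\sum_{\substack{v\in E\\ v\text{ not an output}}}\frac{w_E}{w_v}\,\delta_v.
\]

In what follows, $2^{o(j)}$ denotes a positive quantity that depends on $j$ alone, and in particular not on $m$, and whose logarithm is $o(j)$. By (d), a non-output variable occurring in $\mathcal E_j$ has $\lambda_v\leq2q_{j+1}R_{j+1}=2^{o(j)}$. Let $\mathcal I_j$ consist of the intervals of the equations in $\mathcal E_j$ and of the non-output variables occurring in them. Then $|\mathcal I_j|\leq2^{o(j)}m_j$, and summing the last inequality over $\mathcal E_j$ gives
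\[
w_j\Res_j(z)\leq2^{o(j)}\sum_{I\in\mathcal I_j}\delta(I).
\]
We apply \eqref{defect} with $\tau=\epsilon2^{-j}w_j$, where $\epsilon>0$ is still to be chosen. Since $m_jw_j=\omega2^{-j}$, we obtain
\begin{equation}\label{series}
\frac{R_j}{m_j}\Res_j(z)\leq2^{o(j)}\left(\epsilon2^{-j}+\frac{\theta}{c_0\omega\epsilon^s}\,2^{(1+s)j}\Big(\frac h{w_j}\Big)^s\right).
\end{equation}

The ratio $h/w_j=\prod_{l=J+1}^j(2/q_l)$ does not depend on $m$. It decays faster than every exponential, because $q_l\to\infty$. So for every $s>0$, the right hand side of \eqref{series} is summable over all $j\geq J$. Its sum is $A_1\epsilon+A_2\theta\epsilon^{-s}$, with $A_1,A_2$ depending only on $d$ and $s$. We choose first $\epsilon$ and then $\theta$ so small that this is at most $\frac18$. Proposition \ref{code}(c) then gives $\sum_iz_{i,y_i}\leq m/4$.

Finally, $\phi_i$ is supported in the interior of the slab of $z_{i,y_i}$, and all points of this interior are assigned to that slab. Using $F\geq0$, we conclude that
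\[
\int f_{y,Q}\,dC\geq-\theta h^s\sum_{i=1}^mhz_{i,y_i}\geq-\frac14\theta\nu h^s.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $m$ be the least power of two for which Proposition \ref{code} applies and
\begin{equation}\label{budget}
N\leq\frac{\gamma mM^{d-1}}{400}.
\end{equation}
Since $M=m/(2\nu)$, we have $m=O(N^{1/d})$. As $h=\nu/m$, it follows that $\frac18\theta\nu h^s\geq cN^{-s/d}$ for some $c=c(d,s)>0$.

Draw a uniform bit $\beta$ and then a word $y$ from $P_\beta$. Independently, draw independent uniform cubes $Q_1,\dots,Q_m\in\mathcal Q$. We first run a deterministic algorithm with $N$ evaluations on $f_{y,Q}$.

An evaluation in the interior of $I_{i,a}\times Q'$, where $a\in\Sigma$ and $Q'\in\mathcal Q$, is called a \textit{probe} of $i$. It is a \textit{hit} if $Q'=Q_i$. We tell the algorithm which probes are hits, and at a hit we also reveal $y_i$. This determines all values it asks for, because $F$ does not depend on $(y,Q)$ and every evaluation other than a hit returns $F(x)$.

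Given $y$ and the past, the cube $Q_i$ of an index that has not been hit is uniform among the cubes not yet tried for this index. Each of the first $M^{d-1}/2$ probes of an index is therefore its first hit with conditional probability at most $2/M^{d-1}$. At most $2N/M^{d-1}$ indices are probed more often than that. By \eqref{budget}, the expected number of indices that are hit is at most
\[
\frac{4N}{M^{d-1}}\leq\frac{\gamma m}{100}.
\]
So this number reaches $\gamma m$ with probability at most $0.01$.

Consider the test that guesses $\beta=0$ if the output is less than $-\frac38\theta\nu h^s$, and $\beta=1$ otherwise. Its truncated version stops and guesses $1$ as soon as the number of indices hit reaches $\gamma m$, without reading the last symbol. For fixed $Q$, the truncated test is a decision tree that reads fewer than $\gamma m$ symbols of $y$. By Proposition \ref{code}(a), each of its leaves has the same probability under $P_0$ and $P_1$. It therefore errs with probability $\frac12$, and the original test errs with probability at least $0.49$.

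An index fails to be isolated with probability at most $(d-1)m/M\leq2d\nu\leq1/400$. By Markov's inequality, at least $3m/4$ indices are isolated with probability at least $0.99$. If this happens and the test errs, then by Lemma \ref{gap} the output differs from $V(f_{y,Q})$ by at least $\frac18\theta\nu h^s$. So an error of at least $cN^{-s/d}$ occurs with probability at least $0.48$.

The same bound holds for a randomized algorithm, by averaging over its random choice. It then holds for at least one of the finitely many pairs $(y,Q)$. This proves \eqref{lower}, and with it $e_N(d,s)\geq\frac25cN^{-s/d}$.

For the upper bound, continuous piecewise polynomial interpolation on a regular grid with at most $N$ points approximates every $f\in\mathcal F^d_s$ uniformly with error $O(N^{-s/d})$, see e.g.\ \cite{Nov}. By \eqref{stable}, it suffices to return the value of $V$ at the interpolant.
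\end{proof}

The information revealed in this proof determines $f$ in a neighbourhood of each evaluation point. The lower bound therefore remains true if every evaluation also returns the derivatives of $f$ up to order $s_0$. On the other hand, our constant $c(d,s)$ is extremely small. The theorem settles the order in $N$ for fixed $d$ and $s$, and it does not exclude savings by a large constant factor.

The third axis is needed for the rings. Two axes force the positive boxes of a variable to have equal mass, and the remaining one adds these copies to the equations. This is also how short intervals act on long ones. We have no such device for $d=2$, and we leave the exact order of $e_N(2,s)$ open.

\section{Application to Assignment Problems}
The method of \cite{Pre} uses the minimum or maximum of $f$ on each cell. To obtain an algorithm based on $n^d$ function values, let $V_n(f):=\AP(a)$, where $a_i$ is the value of $f$ at the midpoint of the $i$th cell. A routine rounding argument shows that this matches the lower bound for $s\leq2$.

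\begin{theorem}\label{midpoint}
Let $d\geq3$ and $0<s\leq2$. There is $A=A(d,s)$ such that $|V_n(f)-V(f)|\leq An^{-s}$ for all $f\in\mathcal F^d_s$ and $n\geq1$. Hence, up to a constant factor, $V_n$ has the smallest worst case error on $\mathcal F^d_s$ among all randomized algorithms with $n^d$ evaluations.
\end{theorem}
\begin{proof}
Spread an optimal solution of the relaxed assignment problem uniformly over the cells, as in \cite{Pre}. This gives a copula. The mean of $f$ on a cell differs from its midpoint value by $O(n^{-s})$, where for $s>1$ we use that the linear Taylor term has mean zero. Thus $V(f)\leq V_n(f)+O(n^{-s})$.

Conversely, let $X$ be distributed according to an optimal copula. If a coordinate $X_k$ lies between two consecutive points of $\{(2l-1)/(2n):1\leq l\leq n\}$, round it at random to one of them, preserving its conditional mean. Otherwise, which has probability $1/n$, round it to the nearest such point. Each of the $n$ points then receives mass $1/n$. So the rounded vector $X'$ satisfies $V_n(f)\leq\E f(X')$, and
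\[
|X'-X|\leq\frac{\sqrt d}n,\qquad\E\big|\E[X'_k-X_k\mid X]\big|\leq\frac1{2n^2}.
\]
The H\"older condition for $s\leq1$, and Taylor's formula for $1<s\leq2$, give $\E f(X')\leq V(f)+O(n^{-s})$. The last assertion follows from Theorem \ref{main}.
\end{proof}

Read in the other direction, this gives a lower bound for the discrete problem.

\begin{theorem}\label{discrete}
Let $d\geq3$ and $\sigma>0$. There is $c'=c'(d,\sigma)>0$ such that the following holds for all sufficiently large $n$. Suppose that a randomized algorithm reads at most $N$ entries of an array $a\in[0,1]^{\{1,\dots,n\}^d}$ and, for every such array, returns $\AP(a)$ to within $n^{-\sigma}$ with probability at least $\frac23$. Then $N\geq c'n^d$.
\end{theorem}
\begin{proof}
We may assume $N\geq1$. Put $s:=\min(\sigma,1)$. For $f\in\mathcal F^d_s$, apply the algorithm to the midpoint values of $(f+1)/2$. By Theorem \ref{midpoint}, this determines $V(f)$ to within $(A+2)n^{-s}$ with probability at least $\frac23$. Since $\frac23+\frac25>1$, Theorem \ref{main} forces $cN^{-s/d}\leq(A+2)n^{-s}$, which is the claim.
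\end{proof}

For $0<\sigma<1$, the bound of \cite{Aug}, which is proved with costs in $\{0,1\}$, gives $\Omega(n^{d-1+\sigma})$ queries at this accuracy. For costs in $[0,1]$ and $d\geq3$, Theorem \ref{discrete} raises this to $\Omega(n^d)$. This is best possible, since the array has only $n^d$ entries.

\end{document}
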